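\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\UU}{\mathbb U}
\newcommand{\B}{\mathbf}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\by}{\overline{\mathbf y}}
\newcommand{\dav}{\delta_{\rm av}}
\newcommand{\ER}{\Xi_{\mathcal G}}
\newcommand{\eG}{\eta_{\mathcal G}}
\newcommand{\Risk}{\mathcal R_\varepsilon}
\newcommand{\rh}{\rho_\varepsilon(C)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp Tradeoffs Between Joint Risk of Large Fluctuations\\ and Connectivity in Time-Delay Consensus Networks}
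\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noisy linear consensus networks of $n$ agents with a uniform time delay. For undirected networks whose observables form a sufficiently symmetric family, we bound the joint value-at-risk from below by an explicit function of the effective resistance. When all deviations from the average, or all pairwise deviations, are observed, this bound is the exact tradeoff curve, and it also holds for stable networks with directed and signed couplings. For these observables and a fixed confidence level, the optimal constant exceeds that of Somarakis, Ghaedsharaf and Motee (with their delay exponent corrected) by a factor of order $\sqrt{\log n}$. For every scalar observable of an undirected network, we locate the tradeoff curve up to a factor $O(\log n)$ in the excess resistance, and show that the logarithm is needed. Finally, for undirected networks and arbitrary linear observables of the disagreement, the joint risk with a common margin is log-convex in the link weights.
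\end{abstract}

\section{Introduction}
A team of agents that must agree on a rendezvous time fails as soon as one member deviates too far. The relevant safety measure is therefore a joint one: the margins that all observed deviations respect simultaneously with a prescribed probability. Without time delay, stronger couplings make these margins as small as desired. With time delay, strong couplings excite oscillations, and a designer needs to know the smallest margins that are compatible with a required level of connectivity.

The stationary variance of one delayed mode was calculated in \cite{KM}. In \cite{HKS}, the authors find the least total variance of a delayed network, and \cite{HMSK} studies how its extreme fluctuations scale with network size. The starting point of this paper is \cite{SGM}. Its Theorem~8 bounds from below the product of the risk of a scalar observable and the square root of the effective resistance. Its Theorem~9 treats several observables by applying the same bound to each of them, so that it does not reflect the joint nature of the event. In \cite{GSSM}, the authors find the least $\mathcal H_2$-norm and prove that its square is convex in the link weights for certain output matrices. Reference \cite{LPSM} bounds the risk of one agent conditioned on the failure of others, and \cite{DGM} studies the $\mathcal H_2$-norm on directed graphs. To the best of our knowledge, the least joint risk under a connectivity constraint has not been determined.

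In this paper, we first replace the product inequality of \cite{SGM} by a tradeoff curve for regular output matrices of any rank, and characterize when it is exact (Theorem~\ref{thm:main}). Regular output matrices include all scalar observables and both outputs of the rendezvous problem. For the rendezvous problem we obtain the optimal constant, and we show that directed or negative couplings cannot improve on the complete graph (Theorem~\ref{thm:dir}). For a scalar observable, the corrected constant of \cite{SGM} turns out to be asymptotically optimal. Nevertheless, nonnegativity of the weights can raise the risk of highly connected networks by an unbounded factor (Theorem~\ref{thm:scalar}). Lastly, for arbitrary observables and any prescribed set of undirected links, the exact tradeoff is the value of a convex program (Theorem~\ref{thm:convex}).

Our probabilistic tools come from convex geometry. They are Pr\'ekopa's theorem \cite{Pr}, the method behind the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}, and Bobkov's use of that theorem to maximize Gaussian measure at a fixed determinant \cite{Bo}. Results that combine the first two appear in \cite{CE,MNT}. We claim no novelty for the Gaussian lemmas, and we prove the versions that we need. All proofs are collected in the Appendix.

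\section{Preliminaries}
We take $n\ge3$. The vector of all ones is $\B1$, the centering matrix is $M_n=I_n-\frac1n\B1\B1^T$ with columns $\B m_i$, and $B_n$ is the matrix with rows $(\B e_i-\B e_j)^T$, $i<j$. The disagreement subspace is $\HH=\B1^\perp$. For vectors, $|\cdot|$ and $\preceq$ act element-wise. For symmetric matrices, $\preceq$ is the positive semi-definite order. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\medskip\noindent{\it Algebraic Graph Theory:}
A graph $\mathcal G$ with weights $k_{ij}$ has the Laplacian $L$ with off-diagonal entries $-k_{ij}$ and $L\B1=0$. Except in Section~\ref{sec:dir}, we make the following assumption.

\begin{assum}\label{a1}
The weights are symmetric and nonnegative, and the graph is connected.
\end{assum}

\noindent The eigenvalues of $L$ are then $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $\B q_k$. The total effective resistance is $\ER=n\sum_{k\ge2}\lambda_k^{-1}$.

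\medskip\noindent{\it Probability Theory:}
We fix $\varepsilon\in(0,1)$ and write $S_\varepsilon=\mathrm{erf}^{-1}(1-\varepsilon)$. For a nonzero matrix $C$ with $n$ columns, the number $\rh$ is defined by
\[
\PP\big(\|C\B g\|_\infty\le\rh\big)=1-\varepsilon,\qquad \B g\sim\mathcal N(0,I_n).
\]
It depends on neither the network nor the delay. For a single row, $\rho_\varepsilon(\B c^T)=\sqrt2S_\varepsilon\|\B c\|$. The number $\rho_\varepsilon(B_n)$ is a quantile of the range of $n$ independent standard normal variables. As $n\to\infty$, one has $\rho_\varepsilon(M_n)\sim\sqrt{2\ln n}$ and $\rho_\varepsilon(B_n)\sim2\sqrt{2\ln n}$.

\section{Problem Statement}
We consider the network
\begin{equation}\label{net}
d\B x_t=-L\,\B x_{t-\tau}\,dt+b\,d\B w_t,\qquad \B y_t=C\B x_t,
\end{equation}
where $b>0$ and $\B w_t$ is a standard Brownian motion in $\R^n$. The rows $\B c_1,\dots,\B c_q$ of $C$ are nonzero vectors of $\HH$. We denote their span by $\UU$, its dimension by $d$, and the orthogonal projection onto it by $\Pi$.

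\begin{assum}\label{a2}
The time delay satisfies $0<\lambda_n\tau<\pi/2$.
\end{assum}

A network is \emph{admissible} if Assumptions \ref{a1} and \ref{a2} hold. Let $X$ be the restriction of $\tau L$ to $\HH$. By \cite{KM} and \cite[Theorem~2]{SGM}, the output of an admissible network converges in distribution to
\begin{equation}\label{cov}
\by=C\bxi,\qquad \bxi\sim\mathcal N\big(0,\,b^2\tau f(X)\big)\ \text{on }\HH,\qquad f(z)=\frac{\cos z}{2z(1-\sin z)}.
\end{equation}
The minimum of $f$ on $(0,\pi/2)$ is $f(z^+)\approx1.532$, where $z^+=\cos z^+\approx0.7391$.

\begin{defn}
A vector $\bd\in\R^q$ is a \emph{safe margin} if $\PP(|\by|\preceq\bd)\ge1-\varepsilon$. Its average is $\dav=\frac1q\sum_i\delta_i$. The \emph{joint risk} $\Risk$ is the least $\delta$ for which $\delta\B1$ is a safe margin.
\end{defn}

The vector-valued risk of \cite{SGM} is the set of minimal safe margins. A lower bound on $\dav$ applies to all of these vectors, and also to $\Risk$. Let $p_k^*$ be the minimum over $(0,\pi/2)$ of
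\[
p_k(z)=2f(z)\Big[\frac{k-1}{z}+\frac{2(n-k)}{\pi}\Big],\qquad k=2,\dots,n.
\]
The smallest of these numbers is $p_2^*$. Theorems 8 and 9 of \cite{SGM} give, for every safe margin,
\begin{equation}\label{old}
\delta_i\sqrt{\ER}>b\,S_\varepsilon\|\B c_i\|\,\tau\sqrt{n\,p_2^*},\qquad i=1,\dots,q.
\end{equation}

\begin{rem}
The arXiv version of \cite{SGM} has $\sqrt\tau$ in place of $\tau$ in \eqref{old}, because $\tau^2$ is replaced by $\tau$ in one step of the proof. Changing $(L,\tau)$ to $(L/s,s\tau)$ multiplies $\Risk\sqrt{\ER}$ by $s$, so the printed form fails for small delays. We always compare with the corrected form \eqref{old}.
\end{rem}

Stability forces $\ER>2n(n-1)\tau/\pi$. We measure the distance to this limit by the \emph{excess resistance}
\begin{equation}\label{eta}
\eG=\frac{\ER}{n\tau}-\frac{2(n-1)}{\pi}.
\end{equation}
Our goal is to find the tradeoff curve
\[
\mathcal F(\eta)=\inf\big\{\dav~\big|~\bd\text{ is a safe margin of an admissible network with }\eG\le\eta\big\},\qquad\eta>0.
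\]

\section{Fundamental Tradeoffs for Multiple Events}

\begin{defn}
The output matrix $C$ is \emph{regular} if the pairs $\pm\B c_i$ are distinct, and the group of orthogonal maps of $\UU$ that permute these pairs acts transitively on them and has no invariant subspace other than $\{0\}$ and $\UU$.
\end{defn}

Every scalar observable is regular, and so is every matrix with orthogonal rows of equal length. The matrices $M_n$ and $B_n$ are regular because permutations of the agents act irreducibly on $\HH$. No symmetry is required of the network. For $u>0$ we define
\[
z(u)=\Big(\frac2\pi+u\Big)^{-1},\qquad \mu(u)=1-\frac2\pi z(u),\qquad \psi(u)=f\big(\max\{z(u),z^+\}\big).
\]
The function $\psi$ decreases from $+\infty$ to $f(z^+)$ on $(0,u_+]$, where $u_+=1/z^+-2/\pi\approx0.716$, and is constant afterwards.

\begin{thm}\label{thm:main}
Let $C$ be regular with rank $d$.
\begin{itemize}
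\item[(i)] Every safe margin of every admissible network satisfies
\begin{align}
\dav&\ge b\,\rh\sqrt{\tau\,\psi(\eG/d)},\label{curve}\\
\dav\sqrt{\ER}&\ge b\,\rh\,\tau\sqrt{n\,p^*_{d+1}/2}.\label{prod}
\end{align}
\item[(ii)] For $0<\eta\le du_+$, the identity
\begin{equation}\label{exact}
\mathcal F(\eta)=b\,\rh\sqrt{\tau\,\psi(\eta/d)}
\end{equation}
holds if and only if $1+n\,\mu(\eta/d)\,\Pi_{ij}\ge0$ for all $i\ne j$.
\item[(iii)] If $\Pi_{ij}\ge-1/n$ for all $i\neq j$, then \eqref{exact} holds for all $\eta>0$, and the constant in \eqref{prod} is the best possible.
\end{itemize}
The sharp values in (ii) and (iii) are approached by margins with equal entries, so they are also sharp for $\Risk$.
\end{thm}

For $q=1$, the right-hand sides of \eqref{prod} and \eqref{old} coincide. Inequality \eqref{curve} says more: it contains the hard limit of \cite[Theorem~7]{SGM}, and it forces the risk to diverge as $\eG\to0$, whereas the risk allowed by \eqref{old} stays bounded. For several observables, the constant improves in two ways. The joint quantile $\rh$ replaces the individual one, and $p_{d+1}^*$ replaces $p_2^*$.

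The hypothesis of (iii) holds whenever $\UU$ consists of the vectors of $\HH$ that are constant on the cells of a partition of the agents, because $\Pi+\frac1n\B1\B1^T$ is then an averaging matrix. This covers $\B m_i^T$, $M_n$, $B_n$, and the pairwise differences between the averages of equally large teams that partition the agents.

\begin{cor}\label{cor:rdv}
Let $C=M_n$ or $C=B_n$, and let $z^*\approx1.0299$ solve $z=2\cos z$. Over all admissible networks and their safe margins,
\[
\min\ \dav\sqrt{\ER}=\gamma\,b\,\rh\,\tau\sqrt{n(n-1)},\qquad \gamma=\frac1{2\sqrt{z^*(1-\sin z^*)}}\approx1.304.
\]
The complete graph with weights $z^*/(n\tau)$ attains the minimum with equal margins.
\end{cor}

Since $p_2^*\sim\frac4\pi f(z^+)n$, this value exceeds the bound \eqref{old} by a factor that is asymptotically about $1.32\sqrt{\ln n}/S_\varepsilon$ for $M_n$ and $1.87\sqrt{\ln n}/S_\varepsilon$ for $B_n$.

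\begin{exmp}
For $n=100$, $\varepsilon=0.05$ and $C=B_{100}$, tables of the normal range give $\rh\approx6.09$. The bound \eqref{old} on $\Risk\sqrt{\ER}$ is about $270\,b\tau$, and the true minimum is about $790\,b\tau$.
\end{exmp}

\section{Directed and Signed Couplings}\label{sec:dir}
In this section, $L$ is any real matrix with $L\B1=0$, and $X$ is the restriction of $\tau M_nL$ to $\HH$. We call the network \emph{stable} if $\dot{\B v}(t)=-X\B v(t-1)$ is exponentially stable. Connectivity is measured by the extension of effective resistance due to Young, Scardovi and Leonard \cite{YSL},
\[
\ER=2n\tau\int_0^\infty\|e^{-tX}\|_F^2\,dt,
\]
and $\eG$ is defined by \eqref{eta}. For admissible networks these agree with the earlier definitions.

\begin{thm}\label{thm:dir}
Let $C$ be regular with rank $d=n-1$. Every stable network has $0<\eG<\infty$, and its safe margins satisfy \eqref{curve} and \eqref{prod}. If $\eG\le du_+$, then some safe margin gives equality in \eqref{curve} if and only if
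\[
\tau L=z(\eG/d)\,\big(I_n-\B1\B p^T\big)\qquad\text{for some }\B p\in\R^n\text{ with }\B p^T\B1=1.
\]
\end{thm}

Thus the optimal networks are those in which all agents track one common weighted average with one common gain. The only undirected ones are complete graphs with equal weights.

\begin{rem}\label{rem:fail}
The rank hypothesis cannot be dropped. For $n=3$ and any scalar observable, some stable network in the sense of this section has variance below $b^2\tau\|\B c\|^2f(z^+)$, and hence violates \eqref{curve}. An example is given in Appendix~C.
\end{rem}

\section{Fundamental Tradeoffs for a Single Event}
We return to admissible networks and take $C=\B c^T$. When the sign condition in Theorem~\ref{thm:main}(ii) fails, the nonnegativity of the weights lifts the tradeoff curve strictly above \eqref{curve}. To measure this effect, we write
\[
\mathcal F(\eta)=b\,S_\varepsilon\|\B c\|\sqrt{2\tau\,\mathcal V_{\B c}(\eta)},\qquad 
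\mathcal V_{\B c}(\eta)=\inf_{\eG\le\eta}\frac{\B c^Tf(X)\B c}{\|\B c\|^2}.
\]

\begin{thm}\label{thm:scalar}
Let $N=2\lceil\log_{3/2}(4n)\rceil$ and $m=\lfloor\log_4n\rfloor-1$.
\begin{itemize}
\item[(i)] For every nonzero $\B c\in\HH$ and every $\eta>0$,
\[
\psi(\eta)\le\mathcal V_{\B c}(\eta)\le\psi(\eta/N).
\]
Moreover, the infimum of $\Risk\sqrt{\ER}$ over admissible networks exceeds the right-hand side of \eqref{old} by a factor of at most $\big(1+\frac{\pi Nu_+}{2(n-1)}\big)^{1/2}$.
\item[(ii)] For every $n\ge16$ there is a nonzero $\B c\in\HH$ such that
\[
\mathcal V_{\B c}(\eta)\ge\frac{m/\eta}{50\log_2(m/\eta)}\qquad\text{for all }0<\eta\le m/2.
\]
\end{itemize}
\end{thm}

By (i), an excess resistance of $Nu_+=O(\log n)$ lets every scalar observable approach its hard limit. By (ii), no smaller order suffices. If $1\le\eta=o(\log n)$, the least normalized variance $\mathcal V_{\B c}(\eta)$ of a suitable observable tends to infinity, while that of $\B m_i$ equals $f(z^+)$. In contrast, the joint risk for $M_n$ or $B_n$ reaches its hard limit only at $\eta=(n-1)u_+$. As these scalar results concern the variance, they transfer to every risk measure that increases with it, including the two risks in expectation of \cite{SGM}.

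\section{Prescribed Graph Topologies}
We now allow an arbitrary output matrix, and fix a connected set $\mathcal E$ of permitted links. The admissible weight vectors $\B k$ supported on $\mathcal E$ form a convex set $\mathcal K$.

\begin{thm}\label{thm:convex}
For every output matrix with nonzero rows in $\HH$:
\begin{itemize}
\item[(i)] $\ln\PP(|\by|\preceq\bd)$ is jointly concave in $(\B k,\bd)\in\mathcal K\times(0,\infty)^q$;
\item[(ii)] $\ln\Risk$ and $\ln\ER$ are convex functions of $\B k\in\mathcal K$.
\end{itemize}
\end{thm}

Consequently, minimizing $\dav$ or $\Risk$ under a bound on $\ER$ is a convex program, and so is finding the best constant $\inf_{\mathcal K}\Risk\sqrt{\ER}$. This holds at every confidence level, and the joint constraint need not be split into individual ones as in \cite[Theorem~4]{SGM}.

\begin{cor}\label{cor:sym}
Suppose that a group of automorphisms of $\mathcal E$ acts transitively on the links and permutes the rows of $C$ up to sign. Then replacing all entries of $\B k\in\mathcal K$ by their mean preserves admissibility and increases neither $\Risk$ nor $\ER$.
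\end{cor}

For $C=M_n$ or $C=B_n$, equal weights therefore trace the whole tradeoff between $\Risk$ and $\ER$ on rings, stars, complete bipartite graphs and hypercubes.

\section{Discussion}
Theorem~\ref{thm:main} shows that the cost of connectivity depends on the excess resistance per observed dimension. Our closed form is exact only for regular outputs under the stated sign conditions. In the other undirected cases the curve is the value of a convex program, whose computational complexity we have not studied. The sharp tradeoff for directed networks with $d<n-1$ remains open, as does the case of nonuniform delays.

\appendix
\section*{A. Delay Differential Equations}
We write $h(u)=f(z(u))$, so that $\psi(u)=h(\min\{u,u_+\})$.

\begin{lem}\label{lem:h}
If $u_1,\dots,u_d>0$ have sum at most $\eta$, then $\prod_ih(u_i)\ge\psi(\eta/d)^d$. If $\eta\le du_+$, equality holds only when every $u_i$ equals $\eta/d$.
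\end{lem}
\begin{proof}
From $(\ln f)'=\sec z-1/z$ and $z'(u)=-z^2$ we get $(\ln h)'=-z(z\sec z-1)$. This increases strictly to $0$ on $(0,u_+]$ and is positive for $u>u_+$. Hence $\ln\psi$ is differentiable, convex and nonincreasing, it is strictly convex on $(0,u_+]$, and $h>\psi$ on $(u_+,\infty)$. The tangent to $\ln\psi$ at $\eta/d$ thus has nonpositive slope and lies below $\ln h$. If $\eta/d\le u_+$, it touches $\ln h$ only at $\eta/d$. Summing the tangent inequality over $i$ gives both claims.
\end{proof}

The scalar case of the next lemma appears in the proof of \cite[Theorem~3.5]{GSSM}.

\begin{lem}\label{lem:op}
The map $X\mapsto f(X)^{-1}$ is concave, in the order $\preceq$, on symmetric matrices with spectrum in $(0,\pi/2)$.
\end{lem}
\begin{proof}
Let $a_j=\pi/2+2\pi j$. The partial fraction expansion of the cotangent gives
\[
\frac1{f(z)}=2z\cot\Big(\frac z2+\frac\pi4\Big)=2z-4\sum_{j\in\mathbb Z}\frac{z^2}{a_j^2+a_jz}.
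\]
Each $Y_j=a_j^2I+a_jX$ is positive definite, since $a_j>0$ or $a_j\le-3\pi/2$. For every vector $\B v$,
\[
\B v^TXY_j^{-1}X\B v=\max_{\B w}\big(2\B w^TX\B v-\B w^TY_j\B w\big).
\]
This is a maximum of affine functions of $X$, and is therefore convex.
\end{proof}

For $\zeta\in\mathbb C$, let $\varphi_\zeta$ solve $\dot\varphi(t)=-\zeta\varphi(t-1)$ with $\varphi(0)=1$ and $\varphi=0$ on $(-\infty,0)$. The following calculation adapts \cite[Appendix~A]{SGM}. Complex modes were studied earlier in \cite{DGM}, and we do not claim the formula as new.

\begin{lem}\label{lem:cx}
Suppose that this equation is exponentially stable, and put $a=\mathrm{Re}\,\zeta$, $r=|\zeta|$. Then $0<a\le r<\pi/2$ and
\[
\int_0^\infty|\varphi_\zeta|^2dt=\frac{\cos r}{2(a-r\sin r)}\ge f(a),
\]
with equality in the last step only if $\zeta$ is real.
\end{lem}
\begin{proof}
Stability means that $se^s=-\zeta$ has no root with $\mathrm{Re}\,s\ge0$, so $r>0$. The set $\{s:|se^s|=r,\ \mathrm{Re}\,s\ge0\}$ meets each ray of the half-plane once, and is an arc from $-\mathrm ir$ to $\mathrm ir$. Along it, the argument of $se^s$ changes by $\pi+2r$. If $r\ge\pi/2$, the arc would contain a root. Hence $r<\pi/2$.

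Let $K(s)=\int\varphi_\zeta(t+s)\overline{\varphi_\zeta(t)}\,dt$. On $(0,1)$ we have $K'(s)=-\zeta\overline{K(1-s)}$, and therefore $K''=-r^2K$. Put $w=-K'(0^+)=\zeta\overline{K(1)}$. Integrating $(|\varphi_\zeta|^2)'$ over $(0,\infty)$ gives $\mathrm{Re}\,w=1/2$. From $K(1)=K(0)\cos r-w\sin(r)/r$ we obtain
\[
K(0)\,r^2\cos r=\zeta\overline w+w\,r\sin r.
\]
Multiply by $\overline\zeta-r\sin r$ and take real parts. The right-hand side becomes $\frac12r^2\cos^2r$, so $2K(0)(a-r\sin r)=\cos r$. This proves the formula and $a>0$. Finally, the derivative of $(a-t\sin t)/\cos t$ is $(a\sin t-t-\sin t\cos t)/\cos^2t$, which is negative on $[a,r]$. Comparing $t=r$ with $t=a$ gives the inequality and its equality case.
\end{proof}

\section*{B. Gaussian Probabilities of Joint Events}
Here the rows of $C$ lie in a Euclidean space, $\bd$ has positive entries, and $\bxi\sim\mathcal N(0,A^{-1})$ on that space. Fix a smooth convex function $\chi\geq0$ that vanishes exactly on $(-\infty,0]$ and is affine on $[1,\infty)$. Define
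\[
V_j(\bd,\B x)=j\sum_{i=1}^q\big[\chi(\B c_i^T\B x-\delta_i)+\chi(-\B c_i^T\B x-\delta_i)\big],\qquad 
\Lambda_j(A,\bd)=\ln\E\,e^{-V_j(\bd,\bxi)}.
\]
The function $V_j$ is jointly convex, even in $\B x$, and has bounded derivatives. The functions $\Lambda_j$ are smooth and converge, as $j\to\infty$, to $\Lambda(A,\bd)=\ln\PP(|C\bxi|\preceq\bd)$. The proof of the next lemma follows the method of \cite{CFM}; see also \cite{CE,MNT}.

\begin{lem}\label{lem:B}
Let $\bd(t)$ be affine, and let $A(t)$ be a smooth curve of positive definite matrices with
\begin{equation}\label{geo}
\ddot A\preceq\dot AA^{-1}\dot A.
\end{equation}
Then $\Lambda_j(A(t),\bd(t))$ and $\Lambda(A(t),\bd(t))$ are concave in $t$.
\end{lem}
\begin{proof}
It suffices to treat $\Lambda_j$. Fix $t$. A linear change of variables preserves \eqref{geo}, so we may assume $A(t)=I$. Write $H=\dot A$, $V=V_j(\bd(t),\B x)$ and $W=\frac12\B x^TA\B x+V$. In this proof, expectations refer to the even probability measure $\nu$ with density proportional to $e^{-W}$. Differentiating twice gives
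\begin{equation}\label{second}
\ddot\Lambda_j=\tfrac12\Tr(\ddot A-H^2)+\Var(\dot W)-\tfrac12\E[\B x^T\ddot A\B x]-\E\ddot V.
\end{equation}
Let $\mathcal L=\Delta-\nabla W\cdot\nabla$. We use three standard facts.
\begin{itemize}
\item[(a)] Since $\nabla^2W\succeq I$, every smooth Lipschitz $\phi$ satisfies $\Var(\phi)\le\E\|\nabla\phi\|^2$ \cite{BL}.
\item[(b)] For $w\in C_c^\infty$, integration by parts gives $\E(\mathcal Lw)^2=\E\big[\|\nabla^2w\|_F^2+\nabla w^T\nabla^2W\,\nabla w\big]$.
\item[(c)] The functions $\mathcal Lw$ with $w\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\nu)$ \cite{CFM}.
\end{itemize}
If $w\in C_c^\infty$ is even, its partial derivatives are odd and have mean zero. Then (a) yields $\E\|\nabla^2w\|_F^2\ge\E\|\nabla w\|^2$. Using (b) and $\nabla\dot W=H\B x+\nabla\dot V$, we find
\begin{align*}
2\E\big[(\dot W-\E\dot W)\mathcal Lw\big]-\E(\mathcal Lw)^2
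&\le\E\big[-2H\B x\cdot\nabla w-2\|\nabla w\|^2\big]+\E\big[-2\nabla\dot V\cdot\nabla w-\nabla w^T\nabla^2V\,\nabla w\big]\\
&\le\tfrac12\E\|H\B x\|^2+\E\ddot V.
\end{align*}
The first bracket is bounded by completing the square. For the second, evaluate the positive semi-definite Hessian of $V$ in $(t,\B x)$ on the vector $(1,\nabla w)$.

Since $\dot W$ is even and $\mathcal L$ commutes with $\B x\mapsto-\B x$, fact (c) provides even functions $w$ with $\mathcal Lw\to\dot W-\E\dot W$. The left-hand side then tends to $\Var(\dot W)$. Substituting the resulting bound in \eqref{second} gives
\[
\ddot\Lambda_j\le-\tfrac12\Tr\big[(H^2-\ddot A)(I-\E\,\B x\B x^T)\big].
\]
The first factor is positive semi-definite by \eqref{geo}. So is the second, by (a) applied to linear functions. Hence $\ddot\Lambda_j\le0$.
\end{proof}

The next lemma is Bobkov's argument \cite{Bo}, with the margins allowed to vary.

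\begin{lem}\label{lem:det}
Let $C$ be regular with rank $d$, and let $\bxi\sim\mathcal N(0,\Sigma)$ on $\UU$ with $\Sigma$ positive definite. If $\PP(|C\bxi|\preceq\bd)\ge1-\varepsilon$, then $\dav\ge\rh(\det\Sigma)^{1/(2d)}$.
\end{lem}
\begin{proof}
Put $s=(\det\Sigma)^{1/(2d)}$ and $H=\ln(s^2\Sigma^{-1})$, so that $\Tr H=0$. The function $\Lambda_j$ is invariant under the symmetry group of $C$, which conjugates $A$ and permutes the margins. The point $(s^{-2}I,\dav\B1)$ is fixed by this group, and hence so is the gradient of $\Lambda_j$ at that point. The matrix part of the gradient is symmetric and has invariant eigenspaces, so it is a multiple of $I$. The vector part is a multiple of $\B1$ by transitivity.

Consider the curve $A(t)=s^{-2}e^{tH}$, $\bd(t)=(1-t)\dav\B1+t\bd$, which satisfies \eqref{geo} with equality. Along it, $\Lambda_j$ is concave and has zero derivative at $t=0$. Its value at $t=1$ is therefore at most its value at $t=0$. Letting $j\to\infty$ gives $1-\varepsilon\le\PP(s\|C\B g\|_\infty\le\dav)$, which is the claim.
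\end{proof}

\section*{C. Proofs of Technical Results}
For an admissible network we put $u_k=1/(\lambda_k\tau)-2/\pi$ for $k\ge2$. These numbers are positive, they sum to $\eG$, and $f(\lambda_k\tau)=h(u_k)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let the columns of $U$ be an orthonormal basis of $\UU$, and let $Z=[\B q_2|\dots|\B q_n]^TU$, so that $Z^TZ=I_d$. By \eqref{cov}, the vector $\Pi\bxi$ has covariance $b^2\tau G$ in this basis, where $G=Z^T\mathrm{diag}[h(u_k)]Z$. For a set $J$ of $d$ row indices, let $w_J=(\det Z_J)^2$. The Cauchy--Binet formula gives $\sum_Jw_J=1$ and
\begin{equation}\label{cb}
\det G=\sum_Jw_J\prod_{k\in J}h(u_k)\ \ge\ \psi(\eG/d)^d,
\end{equation}
where the inequality is Lemma~\ref{lem:h}. Since $C\bxi=C\Pi\bxi$, Lemma~\ref{lem:det} yields \eqref{curve}.

Next, let $z=\max\{z(\eG/d),z^+\}$. Then $\psi(\eG/d)=f(z)$ and $\ER/(n\tau)\ge d/z+2(n-1-d)/\pi$. The product of these two quantities is at least $p_{d+1}(z)/2$, which proves \eqref{prod}.

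(ii) For $u>0$ and $0<y<\pi/2$, define
\begin{equation}\label{opt}
\tau L=y\,\big(M_n-\mu(u)\Pi\big).
\end{equation}
On $\HH$, this matrix has the eigenvalue $y(1-\mu(u))$ on $\UU$ and the eigenvalue $y$ on the orthogonal complement. It is admissible exactly when $1+n\mu(u)\Pi_{ij}\ge0$ for all $i\ne j$. As $y\uparrow\pi/2$, we have $\eG\to du$ and $\Risk\to b\rh\sqrt{\tau h(u)}$. If the sign condition holds at $\eta/d$, it holds at every $u<\eta/d$, because $\mu$ is positive and increasing. Letting first $y\uparrow\pi/2$ and then $u\uparrow\eta/d$ proves \eqref{exact}.

Conversely, assume \eqref{exact} and take a minimizing sequence with $\eG\le\eta$. By Lemma~\ref{lem:det} and \eqref{cb}, $\det G\to h(\eta/d)^d$. Along a subsequence, the eigenvectors converge and $u_k\to u_k^\infty\in[0,\eta]$. Every product in \eqref{cb} is at least $h(\eta/d)^d$. So if $w_J$ has a positive limit, the product indexed by $J$ converges to this value. As $h\ge f(z^+)$ and $h(0^+)=\infty$, we get $u_k^\infty>0$ for $k\in J$. The equality case of Lemma~\ref{lem:h} then gives $u_k^\infty=\eta/d$ for $k\in J$, and consequently $u_k^\infty=0$ for $k\notin J$.

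There is thus only one such $J$, and $w_J\to1$. The limit of $Z_J$ is a contraction with determinant $\pm1$, so it is orthogonal, and the limiting eigenvectors indexed by $J$ span $\UU$. Hence $\tau L\to\frac\pi2(M_n-\mu(\eta/d)\Pi)$. The off-diagonal entries of this limit are nonpositive, which is the sign condition.

(iii) Since $0<\mu<1$, the network \eqref{opt} is now admissible for every $u$. Part (ii) gives \eqref{exact} up to $du_+$. Beyond that point it follows from (i), because $\mathcal F$ is nonincreasing. Finally, choose $u$ so that $z(u)$ minimizes $p_{d+1}$. As $y\uparrow\pi/2$, the product $\Risk\sqrt{\ER}$ tends to the right-hand side of \eqref{prod}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rdv}]
Here $d=n-1$ and $p_n(z)/2=(n-1)f(z)/z$. The logarithmic derivative $\sec z-2/z$ is increasing and vanishes at $z^*$, where $f(z^*)/z^*=\gamma^2$. The matrix $\tau L=z^*M_n$ gives equality in \eqref{prod}.
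\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dir}]
Since $L=LM_n$, the process $M_n\B x_t$ satisfies a closed equation on $\HH$. Its limiting law is centered Gaussian with covariance $b^2\tau G$, where $G=\int_0^\infty\Phi\Phi^*dt$ and $\Phi$ is the fundamental solution of $\dot{\B v}(t)=-X\B v(t-1)$. Pass to a unitary basis in which $X$ is upper triangular, with diagonal entries $\zeta_1,\dots,\zeta_d$. Then $\Phi$ is upper triangular with diagonal entries $\varphi_{\zeta_k}$.

By Lemma~\ref{lem:cx}, the numbers $u_k=1/\mathrm{Re}\,\zeta_k-2/\pi$ are positive and $\ER$ is finite. Keeping only the diagonal entries of $e^{-tX}$ gives $\sum_ku_k\le\eG$, with equality only if $X$ is diagonal in this basis. (This delay-free estimate is known; see \cite{SM}.)

The matrix $G$ is the Gram matrix of the rows of $\Phi$ in $L^2(\R_+;\mathbb C^d)$. Its determinant is the product over $k$ of the squared distance from row $k$ to the span of the later rows. The later rows vanish in coordinate $k$, so this squared distance is at least $\int|\varphi_{\zeta_k}|^2dt$. Lemmas \ref{lem:cx} and \ref{lem:h} now give
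\[
\det G\ \ge\ \prod_k\int_0^\infty|\varphi_{\zeta_k}|^2dt\ \ge\ \prod_kh(u_k)\ \ge\ \psi(\eG/d)^d.
\]
Inequalities \eqref{curve} and \eqref{prod} follow as in the proof of Theorem~\ref{thm:main}.

Let $\eG\le du_+$. Equality in \eqref{curve} forces equality throughout this chain. Then all $\zeta_k$ are real and all $u_k$ equal $\eG/d$. In particular $\sum_ku_k=\eG$, so $X=z(\eG/d)I$. Conversely, this $X$ gives equality with equal margins. As $L\B1=0$, the condition $X=zI$ is equivalent to $M_n(\tau L-zI_n)=0$, and hence to the stated form of $L$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:fail}]
In an orthonormal basis of $\HH$ whose first vector is $\B c/\|\B c\|$, take
\[
X=z^+(I-E)+\alpha E,\qquad E=\begin{pmatrix}\theta&\beta\\ \theta(1-\theta)/\beta&1-\theta\end{pmatrix},\qquad \alpha,\beta,\theta\in(0,1).
\]
Since $E^2=E$, the network is stable and $\Phi=\varphi_{z^+}(I-E)+\varphi_\alpha E$. The variance divided by $b^2\tau\|\B c\|^2$ equals
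\[
\|(1-\theta)\varphi_{z^+}+\theta\varphi_\alpha\|_{L^2}^2+\beta^2\|\varphi_\alpha-\varphi_{z^+}\|_{L^2}^2.
\]
As $\alpha\downarrow0$, the bound $|\varphi_\alpha(t)|\le e^{\alpha t}$ and dominated convergence give $\int\varphi_{z^+}\varphi_\alpha\,dt\to\int\varphi_{z^+}dt=1/z^+<f(z^+)$. For a fixed small $\alpha$, the first term therefore has value $f(z^+)$ and negative derivative at $\theta=0$. It remains to choose $\theta$ small, and then $\beta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
(i) The lower bound is \eqref{curve} with $d=1$. For the upper bound, we first partition the support of $\B c$ into at most $N$ cells $D$. On each cell the restriction $\B c_D$ will have one sign and satisfy
\begin{equation}\label{flat}
\|\B c_D\|_\infty\|\B c_D\|_1\le\tfrac{15}8\|\B c_D\|^2.
\end{equation}
Let $a=\max_ic_i$. For $j=1,\dots,N/2$, let cell $j$ consist of the indices with $(2/3)^ja<c_i\le(2/3)^{j-1}a$. These cells satisfy \eqref{flat} with the constant $3/2$. The remaining positive entries sum to at most $a/4$, and we add them to the first cell. This multiplies its $\ell_1$-norm by at most $5/4$, so \eqref{flat} holds. We treat the negative entries in the same way and discard empty cells.

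The matrix $\Pi_0=\sum_D\B c_D\B c_D^T/\|\B c_D\|^2$ is an orthogonal projection of rank at most $N$ with $\Pi_0\B c=\B c$. Its entries are nonnegative, and by \eqref{flat} its row sums are at most $15/8$. Take $0<u<\min\{\eta/N,u_+\}$ and $\mu=\mu(u)$. Then $\mu<1-2z^+/\pi<0.53<8/15$, so the vector $\B v=\B1-\mu\Pi_0\B1$ has positive entries. Define
\[
P=\mu\Pi_0+\frac{\B v\B v^T}{\B1^T\B v}.
\]
This matrix is positive semi-definite, has nonnegative entries, and satisfies $P\B1=\B1$. From $\B v^T\B c=(1-\mu)\B1^T\B c=0$ we get $P\B c=\mu\B c$. Being a rank-one perturbation of $\mu\Pi_0$, it has rank at most $N+1$ and at most one eigenvalue above $\mu$, which is the eigenvalue $1$. On $\HH$ it thus has at most $N$ nonzero eigenvalues, each at most $\mu$.

It follows that $\tau L=y(I_n-P)$ is admissible for $0<y<\pi/2$. As $y\uparrow\pi/2$, its excess resistance tends to a limit that is at most $Nu<\eta$, and $\B c^Tf(X)\B c/\|\B c\|^2\to h(u)$. Letting $u\uparrow\min\{\eta/N,u_+\}$ proves the upper bound. For the last assertion, take $\eta=Nu_+$ and use $p_2^*/2\ge f(z^+)\cdot2(n-1)/\pi$.

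(ii) Choose disjoint sets of $4,4^2,\dots,4^m$ agents. Let $\B v_j$ be supported on the $j$th set, with entries $\pm2^{-j}$, half of each sign. These vectors are orthonormal in $\HH$. Put $\B c=m^{-1/2}\sum_j\B v_j$.

For an admissible network with $\eG\le\eta$, the matrix $P=I_n-\frac2\pi\tau L$ is positive definite, has nonnegative entries, and has row sums one. The numbers $s_j=\B v_j^TP\B v_j$ satisfy
\[
\sum_js_j\le\sum_{k\ge2}\Big(1-\frac2\pi\lambda_k\tau\Big)=\sum_{k\ge2}\lambda_k\tau\,u_k\le\frac{\pi\eta}2.
\]
Positive definiteness gives $|\B v_i^TP\B v_j|\le(s_i+s_j)/2$. For $i<j$, the row sums give $|\B v_i^TP\B v_j|\le2^{-i}2^{-j}4^i=2^{i-j}$. Let $T=m/\eta\ge2$ and $\ell=\lceil\log_2T\rceil$, so that $2\ell+1\le5\log_2T$. Using the first estimate when $|i-j|\le\ell$ and the second otherwise, we obtain
\[
\B c^TP\B c\le\frac{(2\ell+1)\pi}{2T}+2^{1-\ell}\le\Big(\frac{5\pi}2+2\Big)\frac{\log_2T}T.
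\]
On the other hand, $f(z)=\frac{1+\sin z}{2z\cos z}\ge\frac1{\pi(\pi/2-z)}$. With the Cauchy--Schwarz inequality, this gives
\[
\B c^Tf(X)\B c\ge\frac2{\pi^2}\,\B c^TP^{-1}\B c\ge\frac2{\pi^2\,\B c^TP\B c}\ge\frac T{50\log_2T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Along a segment in $\mathcal K$, the matrix $X(t)$ is affine in $t$. By Lemma~\ref{lem:op}, the smooth curve $A(t)=(b^2\tau f(X(t)))^{-1}$ satisfies $\ddot A\preceq0$, and hence \eqref{geo}. Lemma~\ref{lem:B} on $\HH$ proves (i).

Let $r_0$ and $r_1$ be the joint risks at the two endpoints, and put $r(t)=r_0^{1-t}r_1^t$. Then $\ln\PP(|\by|\preceq r(t)\B1)=\Lambda(r(t)^2A(t),\B1)$. Multiplying a curve $A$ by $e^{\alpha t}$ multiplies $\ddot A-\dot AA^{-1}\dot A$ by $e^{\alpha t}$, so the curve $r^2A$ also satisfies \eqref{geo}. By Lemma~\ref{lem:B}, this log-probability is concave in $t$. It is at least $\ln(1-\varepsilon)$ at both endpoints, and therefore everywhere. Thus $\Risk\le r(t)$ along the segment, and $\ln\Risk$ is convex.

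Finally, $\phi(t)=\Tr X^{-1}$ has derivatives $\dot\phi=-\Tr(X^{-1}\dot XX^{-1})$ and $\ddot\phi=2\|X^{-1/2}\dot XX^{-1}\|_F^2$. The Cauchy--Schwarz inequality gives $\dot\phi^2\le\phi\ddot\phi/2$, so $\ln\ER$ is convex.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sym}]
The set $\mathcal K$ and the functions $\ln\Risk$ and $\ln\ER$ are convex and invariant under the group. Averaging $\B k$ over the group therefore stays in $\mathcal K$ and increases neither function. By transitivity, every entry of the average is the mean weight.
\end{proof}

\end{document}
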